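# FUNCTION VALUES MATCH ARBITRARY FEATURES IN BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-feature Bayesian optimization (BO) compresses a Gaussian process to $r$ features, and its guarantees charge for the variance left out. We study instead the *floor* of a representation: the regret that remains when its $r$ coefficients are revealed exactly. The features are arbitrary. They may belong to a single component of a sum kernel, and each may be chosen after the earlier coefficients are seen. We prove that ordinary function evaluations reach the lowest such floor under every Gaussian prior on $N$ points. Once $T\ge r\,\mathrm{polylog}(NT/\eta)$, a budget of $T$ evaluations at noise level $\sigma$ gives expected simple regret at most the floor plus $\tilde O(\sigma\sqrt{r/T})+\eta$. The floor has coefficient one, and both the evaluation count and the noise term are optimal up to logarithms. For fixed features we prove a version without logarithms: $O(r/\epsilon^2)$ Nyström landmarks come within a factor $1+\epsilon$ of any $r$ features, and this order is sharp. Finally, the spectrum of one explicit matrix determines the best fixed floor up to a logarithmic factor and tells us how to divide features among kernels.

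## 1 INTRODUCTION

Bayesian optimization searches for the maximizer of an expensive function using a Gaussian process (GP) model (Srinivas et al., 2010). The model is often reduced to finitely many features, which are selected to approximate the kernel (Mutný & Krause, 2018; Calandriello et al., 2019).

Multiverse Bayesian Optimization (Anonymous, 2027) shows that this criterion can mislead. It writes the objective as a sum of independent components, called worlds, and truncates each separately. In its experiments, separate truncation can approximate the kernel worse than truncation of the sum and still optimize better. Its regret bound is $\tilde O(\sqrt{r/T})$ when the truncated prior is correct, and gains a term of order $\epsilon\sqrt r$ under uniform approximation error $\epsilon$. Its authors leave open how to handle features that change during search, and how to divide features among worlds by relevance.

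Both problems lead to a basic question. **If some $r$ features suffice to find a good point, do about $r$ evaluations suffice as well?** There are reasons for doubt. An evaluation sees only the sum of all worlds, and the discarded part may carry most of its variance. A useful coefficient may therefore be impossible to estimate. Worse, an adaptive rule may need the exact value of one coefficient to select the next feature.

We show that the answer is yes for every Gaussian prior. Our contributions are:

- We convert any rule that reads $r$ adaptively chosen features into a strategy that only evaluates the objective. With $\tilde O(r)$ exact evaluations the loss is negligible, and with $T$ noisy evaluations it is $\tilde O(\sigma\sqrt{r/T})$ (Theorem 1).
- We show that $O(r/\epsilon^2)$ fixed landmarks match any $r$ fixed features within a factor $1+\epsilon$, whatever the kernel and domain size (Theorem 2). Lower bounds complement both theorems (Section 6).
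- We characterize the best fixed features by an eigenvalue problem, which gives an allocation rule across worlds (Theorem 3).

## 2 PRELIMINARIES

**Gaussian priors and worlds.** Every Gaussian process on a finite set $\mathcal X$ can be written as
$$f(x)=\mu(x)+\langle\phi(x),\theta\rangle,\qquad \theta\sim\mathcal N(0,I_D).\tag{1}$$
Let $\Phi$ have rows $\phi(x)^\top$, and let $x^*$ maximize $f$. For a sum of independent centered worlds $f_1,\dots,f_M$, take $\phi$ to be the concatenation of their untruncated feature maps.

**Fixed features.** A *feature* is a vector $u\in\mathbb R^D$, with coefficient $\langle u,\theta\rangle$. Let $P$ be the orthogonal projector onto the span of the retained features, and put $P^\perp=I-P$. The truncated objective is $f_P=\mu+\Phi P\theta=\mathbb E[f\mid P\theta]$. Maximizing it has expected regret $\rho(P)$, where
$$\rho(P)=\mathbb E\max f-\mathbb E\max f_P,\qquad \rho_r=\min_{\operatorname{rank}P\le r}\rho(P).\tag{2}$$
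Separate truncation corresponds to a block-diagonal $P$. The Nyström approximation of the summed kernel projects onto the span of $\phi(x)$ over the landmarks $x$. We always have $\rho(P)\le\sqrt{2\log|\mathcal X|}\,\max_x\|P^\perp\phi(x)\|$, but a small floor does not require a small residual.

**Features updated during search.** An *$r$-feature rule* $\pi$ requests $r$ exact coefficients in sequence, choosing each feature from the earlier answers. It then outputs a point $\pi(\theta)$. The adaptive floor is
$$\rho_r^{\rm ad}=\inf_\pi\mathbb E[\max f-f(\pi(\theta))]\le\rho_r.\tag{3}$$
Such a rule may read values of individual worlds, eigenfunction coefficients, or any other linear functionals.

**Evaluation strategies.** Let $e_T(\sigma)$ be the infimum of $\mathbb E[\max f-f(\hat x)]$ over strategies that make at most $T$ evaluations at noise level $\sigma$ and recommend $\hat x$. Let $e_T^{\rm fix}(\sigma)$ be the same infimum when all evaluation points are fixed in advance. Evaluating $\hat x$ once turns each upper bound below into a bound on best-query regret.

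## 3 SHADOW SEARCH

Since the requested coefficients may be impossible to estimate, we run the feature rule on a second objective, the *shadow*, whose coefficients we can supply. Real evaluations keep the two objectives close at the point the rule will eventually choose.

We describe one round for an objective $g(x)=\nu(x)+\langle\psi_x,\theta\rangle$ on $N$ points, observed with Gaussian noise of standard deviation $\varsigma\ge0$. Fix positive scales $s_x\ge\max\{\|\psi_x\|,\varsigma\}$.

### 3.1 Answering Feature Requests

The shadow is $g'(x)=\nu(x)+\langle\psi_x,\theta'\rangle$, and initially $\theta'=\theta$. The learner tracks the joint Gaussian law of $(\theta,\theta')$ given its history $\mathcal F_t$.

Suppose the rule requests $u_i$. If $\langle u_i,\theta'\rangle$ is already known, the learner returns it. Otherwise, let $Z_i$ be this variable standardized to conditional mean zero and variance one. The learner draws a private $\zeta_i\sim\mathcal N(0,1)$ and redefines
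$$\theta'\leftarrow\theta'+\operatorname{Cov}(\theta',Z_i\mid\mathcal F_t)\,(\zeta_i-Z_i).\tag{4}$$
The unknown $Z_i$ cancels from the requested coefficient, so the learner can now return its exact value.

### 3.2 Selecting Evaluations

The current law of the shadow determines
$$p_t(x)=\mathbb P(\pi(\theta')=x\mid\mathcal F_t),\qquad w_t(x)=\frac{s_xp_t(x)}{\sum_ys_yp_t(y)}.\tag{5}$$
Before each answer, we ensure that each point $x$ has been sampled with cumulative intensity at least $nw_t(x)$. Earlier samples count toward this requirement. The total cost is therefore governed by $n\sum_x\max_tw_t(x)$, which a martingale inequality controls independently of $r$. We cap the number of evaluations at
$$T_0=\lceil\log_2n\rceil\,\lceil2h\rceil,\qquad h=n(1+\log N)+1.\tag{6}$$

**Algorithm 1: One round of shadow search**

**Input:** an $r$-feature rule $\pi$, scales $s_x$, and an integer $n\ge2$.

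1. Set $\theta'=\theta$ and $q(x)=0$ for all $x$.
2. For $i=1,\dots,r$:
   - While fewer than $T_0$ evaluations have been made and some $x$ has $q(x)<nw_t(x)$, *probe* the first such $x$. A probe adds $1/N$ to $q(x)$, evaluates $g(x)$ with probability $1/N$, and updates $w_t$.
   - Answer the $i$-th request as in Section 3.1.
3. Return the rule's output $\hat x$.

### 3.3 The Full Loop

The full strategy runs logarithmically many rounds, each starting from the current posterior. Let $x_0$ maximize the posterior mean. The round optimizes $g=f-f(x_0)$, using two evaluations of $f$ for each evaluation of $g$. It simulates a slightly randomized version of $\pi$ that may fall back to $x_0$ (Lemma 3). After the last round, the strategy recommends the maximizer of the posterior mean.

## 4 REGRET ANALYSIS

We treat adaptive features first, then fixed features and their allocation. The letters $c$ and $C$ denote positive universal constants.

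### 4.1 Assumptions

**Assumption 1 (Prior).** *The domain has $N\ge2$ points. The objective follows the known prior (1), with arbitrary mean and $\|\phi(x)\|\le1$.*

**Assumption 2 (Noise).** *Evaluations have independent $\mathcal N(0,\sigma^2)$ errors with $\sigma\ge0$. Points may be evaluated repeatedly.*

No smoothness, stationarity or eigenvalue decay is assumed.

### 4.2 Features Updated During Search

In Algorithm 1, let $b_i(x)$ be the conditional covariance of $g(x)$ and $Z_i$ just before the $i$-th answer. Set $b_i=0$ if that answer is already known.

**Lemma 1 (Stability of the shadow).** *The final $\theta'$ is standard Gaussian, $\hat x=\pi(\theta')$, and $p_t(x)=\mathbb P(\hat x=x\mid\mathcal F_t)$. The discrepancy $d_t(x)=\mathbb E[g(x)-g'(x)\mid\mathcal F_t]$ starts at zero. Given the past and the current probe's coin, if any, each increment is centered Gaussian. The sum of these conditional variances satisfies*
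$$V(x)\le4\sum_{i=1}^rb_i(x)^2.\tag{7}$$

The right side involves only uncertainty about the real objective, which evaluations can reduce.

**Lemma 2 (One round).** *Let $\kappa=\max_xs_x/\min_xs_x$. Algorithm 1 satisfies*
$$\mathbb E\,g(\hat x)\ge\mathbb E\,g(\pi(\theta))-7\sqrt{\frac{r\log N\,\log(N\kappa)}{n}}\ \mathbb E\,s_{\pi(\theta)}.\tag{8}$$

For the next lemma, let $x_0$ maximize $\mu$ and put
$$g=f-f(x_0),\qquad\Delta_x=\mu(x_0)-\mu(x),\qquad\delta_x=\|\phi(x)-\phi(x_0)\|\le2.$$
We abbreviate $\pi(\theta)$ to $\pi$.

**Lemma 3 (Turning uncertainty into gain).** *Let $B\ge2$ and let $\pi$ be an $r$-feature rule. Define $G=\{g(\pi)\ge0,\ \Delta_\pi\le B\delta_\pi\}$ and $S=\mathbb E[\delta_\pi\mathbf 1_G]$. There is a randomized $(r+1)$-feature rule $\pi'$ with*
$$\mathbb E\,\delta_{\pi'}\le S,\qquad\mathbb E\,g(\pi')\ge\frac18\mathbb E[g(\pi)\mathbf 1_G]+\frac S{16B}.\tag{9}$$
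*Moreover, $\mathbb E[g(\pi)\mathbf 1_G]\ge\mathbb E\,g(\pi)-Ne^{-B^2/2}$.*

**Theorem 1 (Evaluations match adaptive features).** *Under Assumptions 1–2, let $r\ge1$, $\eta\in(0,1/2]$ and $\ell=\log(NT/\eta)$. If $T\ge Cr\ell^6$, then*
$$e_T(\sigma)\le\rho_r^{\rm ad}+C\ell^{5/2}\,\sigma\sqrt{\frac rT}+\eta.\tag{10}$$

*Proof sketch.* Simulate $\pi'$ with scales $s_x\approx\delta_x+\sigma$. Lemma 2 loses a small multiple of $S+\sigma$, and the surplus $S/(16B)$ in Lemma 3 pays for the part proportional to $S$. Apart from noise, each round closes one eighth of the gap between the current regret and the regret of $\pi$. Appendices A.1–A.4 give the full proofs.

**Corollary 1 (Exact evaluations).** *For some $T=O(r\log^6(Nr/\eta))$,*
$$\rho_T^{\rm ad}\le e_T(0)\le\rho_r^{\rm ad}+\eta.$$

The first inequality holds because an exact evaluation is itself a feature. Thus access to arbitrary linear information, including separate access to each world, saves at most a polylogarithmic factor in queries, up to the tolerance $\eta$.

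**Corollary 2 (Noise tolerance).** *Under the conditions of Theorem 1,*
$$e_T(\sigma)\le e_r(0)+C\ell^{5/2}\sigma\sqrt{r/T}+\eta.$$

Every expected simple regret guarantee for noise-free BO under a Gaussian prior therefore transfers to noisy BO. This includes guarantees for algorithms that rely on arbitrarily precise differences of function values.

### 4.3 Fixed Features and Landmarks

**Theorem 2 (Landmarks match fixed features).** *Under Assumptions 1–2, for $r\ge1$ and $T\ge4r$,*
$$e_T^{\rm fix}(\sigma)\le\rho_r+34\sqrt{\frac rT}\left(\rho_r+\sigma\sqrt{2\log N}\right).\tag{11}$$

*Proof sketch.* Shrink the discarded part of $f$ by the factor $\sqrt{r/T}$, and choose the projector that maximizes the resulting expected maximum. The Hessian of this expected maximum in the mean vector is a graph Laplacian, whose edges join points that compete for the maximum. We select edges of this graph and evaluate their endpoints. Appendix A.5 gives the full proof.

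With $\sigma=0$, the posterior mean is the Nyström truncation at the evaluated points. Hence $O(r/\epsilon^2)$ well-placed landmarks for the *summed* kernel have floor at most $(1+\epsilon)\rho_r$, for $0<\epsilon\le1$. Separate truncation can outperform a particular choice of landmarks, but its advantage over the best landmarks is bounded by universal constants in rank and regret.

### 4.4 Allocating Features Across Worlds

Define the *relevance matrix* $A=\mathbb E[\phi(x^*)\theta^\top]$. It can be estimated by maximizing samples from the prior.

**Theorem 3 (Spectral characterization).** *Under Assumption 1, $A$ is symmetric and positive semi-definite. For every projector $P$ and $\eta\in(0,1/2]$,*
$$\rho(P)\le\operatorname{tr}(AP^\perp)\le65\log(N/\eta)\,\rho(P)+\eta.\tag{12}$$
*Consequently, with eigenvalues in decreasing order,*
$$\rho_r\le\sum_{j>r}\lambda_j(A)\le65\log(N/\eta)\,\rho_r+\eta.$$

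**Corollary 3 (Allocation).** *Pool the eigenpairs of the diagonal world blocks $A_{11},\dots,A_{MM}$ and retain the $r$ largest. The resulting floor is at most $65\log(N/\eta)$ times that of any separate truncation of total rank $r$, plus $\eta$.*

The total relevance of world $m$ is $\operatorname{tr}A_{mm}=\mathbb E f_m(x^*)$, its expected contribution at the optimum. Appendix A.6 proves both statements.

## 5 RELATED WORK

**Finite features and BO guarantees.** Information-gain bounds (Srinivas et al., 2010), quadrature features (Mutný & Krause, 2018) and adaptive sketches (Calandriello et al., 2019) control uncertainty about the whole function. For adversarial residuals, uniform error can be amplified by nearly the square root of the dimension (Lattimore et al., 2020; see also Bogunovic & Krause, 2021). Maran & Szepesvári (2026) reduce this amplification under further assumptions on the kernel. Our setting is Bayesian, and our benchmark needs no uniform approximation. Satisficing Thompson sampling (Russo & Van Roy, 2022) also targets a near-optimal decision, with a guarantee that depends on an information ratio. Sampling from $p_t$ is related to that method.

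**Function values versus linear information.** For $L_2$ approximation, function values are known to be nearly as powerful as arbitrary linear functionals, both on average (Hickernell et al., 2008) and, under trace conditions, in the worst case (Krieg & Ullrich, 2021; Dolbeault et al., 2023). These are the closest precedents for Theorems 1 and 2, and they concern a linear problem. In optimization, adaptivity changes the rates. For Brownian motion, it improves $T^{-1/2}$ (Ritter, 1990) to faster than every power (Calvin et al., 2017).

**Representations chosen for a decision.** Moss et al. (2023) and Maus et al. (2024) design sparse GPs with the optimization task in mind. Theorem 3 resembles active subspaces (Constantine et al., 2014), but uses an expected Hessian of the maximum and bounds regret in both directions.

**Proof techniques.** Resampling the coordinates read by a decision tree comes from O'Donnell et al. (2005). Our probing analysis follows matrix martingale arguments for online row sampling (Tropp, 2012; Cohen et al., 2016). The entropy bound on selection bias follows Russo & Zou (2016). Lemma 3 is an algorithmic counterpart of Nazarov's anti-concentration inequality (see Chernozhukov et al., 2017). Edge selection uses Guruswami & Sinop (2012) and the averaging step of randomly pivoted Cholesky (Chen et al., 2025).

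## 6 EXAMPLES

Two priors show what cannot be improved. Proofs are in Appendix A.7.

**A weak structured world under a strong unstructured one.** Add a small linear function on $\{\pm1\}^r$ to independent values at every point. Features read the linear world directly, while evaluations see it only through the other world.

**Proposition 1.** *For $2\le r\le T\le cr^2/\log r$, some prior on $N=2^r$ points has $e_T(0)>(1+c\sqrt{r/T})\rho_r$.*

The factor $1+O(\sqrt{r/T})$ in Theorem 2 is therefore sharp. Corollary 1 also needs a factor that grows with the domain, since $cr\log N/\log\log N$ evaluations can fail to reach the floor.

**Independent candidates and a safe choice.** Compare $r$ independent candidates with one point of known value.

**Proposition 2.** *For $C\le r\le T$ and $0<\sigma\le1$, some prior on $r+1$ points has $\rho_r=0$ and $e_T(\sigma)\ge c\,\sigma\sqrt{r/T}/\log r$.*

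Thus the noise terms in (10) and (11) are optimal up to logarithms.

## 7 CONCLUSION

Under a Gaussian prior, $\tilde O(r)$ exact function values optimize as well as any $r$ features, even features chosen during search. Noise adds only the rate of an $r$-dimensional model. For fixed representations, landmarks are nearly optimal, and the spectrum of $\mathbb E[\phi(x^*)\theta^\top]$ identifies the directions and worlds worth retaining.

## LIMITATIONS AND FUTURE WORK

The results count evaluations and assume a known prior on a finite domain. Shadow search needs the rule it simulates, the probabilities (5), and the full posterior. We do not claim $O(r^2)$ updates, or the same guarantees for upper confidence bound acquisition. The exponent six in Theorem 1 is probably not optimal. Analogues for cumulative regret and for fixed functions of bounded RKHS norm are not proved here.

## A MATHEMATICAL APPENDIX

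### A.1 Proof of Lemma 1

A step is a probe or an answer. Each point is probed at most $nN$ times, so the number of steps is bounded.

Collect $\theta$, the standardized evaluation errors $\xi_1,\dots,\xi_{T_0}$ and the private variables $\zeta_1,\dots,\zeta_r$ in one standard Gaussian vector $\omega$. Apart from independent coins, the learner observes linear functionals of $\omega$ selected from its history. Given $\mathcal F_t$, the vector $\omega$ is therefore Gaussian, with covariance equal to the projector orthogonal to the observed directions. By induction, the current shadow $\theta'_t$ is affine in $\omega$ with $\mathcal F_t$-measurable coefficients, and it does not involve the unused $\zeta_i$.

**Law of the shadow.** Before an answer, $\theta'_t-\operatorname{Cov}(\theta'_t,Z_i\mid\mathcal F_t)Z_i$ is conditionally independent of both $Z_i$ and $\zeta_i$. Hence (4) preserves the law of the shadow given $\mathcal F_t$. A probe leaves the shadow itself unchanged. For every bounded measurable $F$, it follows that $\mathbb E[F(\theta'_t)\mid\mathcal F_t]$ is a martingale. In particular, the final shadow is standard Gaussian.

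Earlier answers have zero conditional covariance with $Z_i$, so (4) preserves them. All answers are thus coefficients of the final shadow, which gives $\hat x=\pi(\theta')$. The martingale $p_t(x)$ ends at $\mathbf 1\{\hat x=x\}$, so it equals $\mathbb P(\hat x=x\mid\mathcal F_t)$.

**Discrepancy.** Fix $x$ and put $v_t=\operatorname{Var}(g(x)-g'(x)\mid\mathcal F_t)$, so that $v_0=0$. At a probe, given the coin, the increment of $d_t(x)$ is centered Gaussian with variance $v_t-v_{t+1}\ge0$.

At an answer, put $a_i=\operatorname{Cov}(g'(x),Z_i\mid\mathcal F_t)$ and $b_i=b_i(x)$, with $a_i=0$ if the answer is already known. The difference $g(x)-g'(x)$ increases by $a_iZ_i-a_i\zeta_i$, and $\zeta_i$ is revealed. The increment of $d_t(x)$ is $-a_i\zeta_i$, and
$$v_{t+1}-v_t=2a_i(b_i-a_i)+a_i^2=2a_ib_i-a_i^2.$$
Let $U\ge0$ be the total variance of the probe increments. Summing the changes in $v_t$ gives
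$$U+v_{\rm end}=2\langle a,b\rangle-\|a\|^2.$$
The left side is nonnegative, so $\|a\|\le2\|b\|$. Therefore $V(x)=U+\|a\|^2\le2\langle a,b\rangle\le4\|b\|^2$. □

### A.2 Proof of Lemma 2

Put $\bar s=\mathbb E s_{\hat x}=\mathbb E s_{\pi(\theta)}$, and define a probability measure by $d\mathbb Q=(s_{\hat x}/\bar s)\,d\mathbb P$. Lemma 1 gives $w_t(x)=\mathbb Q(\hat x=x\mid\mathcal F_t)$, so $w_t(x)$ is a $\mathbb Q$-martingale.

At a probe, $\mathbb E[p_{t+1}\mid\mathcal F_t,\text{coin}]=p_t$. Thus each coin still has conditional success probability $1/N$ under $\mathbb Q$.

**The cap is rarely reached.** By Doob's inequality, a $[0,1]$-valued martingale started at $w$ has expected maximum at most $w+\int_w^1(w/z)\,dz=w(1+\log(1/w))$. From any stopping time $t$, the future increase of $q(x)$ is at most $n\max_{t'\ge t}w_{t'}(x)+1/N$.

The expected number of future evaluations equals the expected future increase of $\sum_xq(x)$. Since the entropy of $w_t$ is at most $\log N$, this conditional expectation under $\mathbb Q$ is at most $h$. By Markov's inequality, each further block of $\lceil2h\rceil$ evaluations is completed with conditional probability at most $1/2$. Hence
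$$\mathbb Q(\text{the cap is reached})\le1/n.\tag{13}$$

**The samples control every direction.** Put $\bar\psi_x=\psi_x/s_x$. Let $x_1,x_2,\dots$ be the points evaluated so far, and set
$$Y_t=\frac12\sum_xq(x)\bar\psi_x\bar\psi_x^\top-\sum_j\bar\psi_{x_j}\bar\psi_{x_j}^\top.$$
Regard $Y_t$ as an operator on the span of the $\psi_x$, which has dimension at most $N$. We use the following consequence of Lieb's theorem (Tropp, 2012): for a fixed symmetric $Y$ and a random symmetric $X$,
$$\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}e^{Y+\log\mathbb Ee^X}.$$
A probe adds $X=(\frac1{2N}-\iota)\bar\psi_x\bar\psi_x^\top$, where $\iota\sim\mathrm{Bernoulli}(1/N)$. For $z\in[0,1]$,
$$\mathbb Ee^{(1/(2N)-\iota)z}\le e^{z/(2N)}\left(1-\frac z{2N}\right)\le1.$$
So $\log\mathbb Ee^X\preceq0$, and $\operatorname{tr}e^{Y_t}$ is a $\mathbb Q$-supermartingale. Let $\Lambda_t=\max\{1,\lambda_{\max}(Y_t)\}$. Jensen's inequality gives $\mathbb E_{\mathbb Q}\Lambda_t\le\log(e+N)$ at every stopping time.

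Now let $t$ be the time just before an answer $i$ that uses (4). We can write $Z_i=\langle z,\omega\rangle$, where $z$ is a unit vector orthogonal to all observed directions. Let $z_\theta$ be its $\theta$-block and $z_j$ its $\xi_j$-coordinate. Then $b_i(x)=\langle\psi_x,z_\theta\rangle$.

Orthogonality to the $j$-th evaluation says that $\langle\psi_{x_j},z_\theta\rangle=-\varsigma z_j$. Since $s_x\ge\varsigma$,
$$\|z_\theta\|^2+\sum_j\langle\bar\psi_{x_j},z_\theta\rangle^2\le1.$$
If the cap has not been reached, then $q\ge nw_t$, and so
$$\frac n2\sum_xw_t(x)\frac{b_i(x)^2}{s_x^2}\le z_\theta^\top Y_tz_\theta+\sum_j\langle\bar\psi_{x_j},z_\theta\rangle^2\le\Lambda_t.$$
In all cases $|b_i(x)|\le s_x$. Together with (13), this yields
$$\mathbb E_{\mathbb Q}\frac{b_i(\hat x)^2}{s_{\hat x}^2}\le\frac{2\log(e+N)+1}n\le\frac{6\log N}n.$$
By (7),
$$\mathbb E\frac{V(\hat x)}{s_{\hat x}}=\bar s\,\mathbb E_{\mathbb Q}\frac{V(\hat x)}{s_{\hat x}^2}\le\frac{24\,\bar s\,r\log N}n.\tag{14}$$

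**Discrepancy at the selected point.** Let $d$ be the final discrepancy. For $\lambda>0$, Lemma 1 shows that
$$M_x=\exp\left(-\frac{\lambda d(x)}{s_x}-\frac{\lambda^2V(x)}{2s_x^2}\right)$$
has $\mathbb P$-expectation one. Jensen's inequality, conditional on $\hat x=x$, gives
$$\mathbb E[\mathbf 1\{\hat x=x\}\log M_x]\le p_0(x)\log\frac1{p_0(x)}.$$
We also have
$$\sum_xs_xp_0(x)\log\frac1{p_0(x)}=\bar s\sum_xw_0(x)\log\frac{s_x}{\bar s\,w_0(x)}\le\bar s\log(N\kappa).$$
Multiply the first inequality by $s_x/\lambda$, sum over $x$, and use (14):
$$-\mathbb E\,d(\hat x)\le\bar s\left(\frac{12\lambda r\log N}n+\frac{\log(N\kappa)}\lambda\right).$$
The minimum over $\lambda$ is at most the loss in (8), because $2\sqrt{12}<7$. Finally, $\mathbb Eg(\hat x)=\mathbb Eg'(\hat x)+\mathbb Ed(\hat x)$, and $\mathbb Eg'(\hat x)=\mathbb Eg(\pi(\theta))$ by Lemma 1. □

Conditioning on the random seed extends the lemma to randomized rules.

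### A.3 Proof of Lemma 3

Put $\alpha=1/B$, $\beta=\sqrt{1-\alpha^2}$ and $\psi_x=\phi(x)-\phi(x_0)$. Draw a private standard Gaussian vector $\chi$, and set $\theta^\circ=\beta\theta+\alpha\chi$. Each coefficient of $\theta^\circ$ can be computed from the same coefficient of $\theta$. Let $g^\circ$ and $G^\circ$ denote $g$ and $G$ with $\theta^\circ$ in place of $\theta$.

The rule $\pi'$ computes $x=\pi(\theta^\circ)$ and then requests the feature $\psi_x$, which reveals both $g^\circ(x)$ and $g(x)$. It returns $x$ if $G^\circ$ holds and $g(x)\ge0$. Otherwise it returns $x_0$. Thus $g(\pi')\ge0$ always. Since $\theta^\circ$ is standard Gaussian and $\delta_{x_0}=0$, we have $\mathbb E\delta_{\pi'}\le S$.

The vector $\chi^\circ=\alpha\theta-\beta\chi$ is standard Gaussian and independent of $\theta^\circ$, and $\theta=\beta\theta^\circ+\alpha\chi^\circ$. Given $\theta^\circ$, we can therefore write
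$$g(x)=\beta g^\circ(x)-(1-\beta)\Delta_x+\alpha\delta_xZ,\qquad Z\sim\mathcal N(0,1).$$
Here $\beta\ge0.86$ and $1-\beta\le0.54\alpha^2$. On $G^\circ\cap\{Z\ge1\}$, it follows that
$$g(x)\ge0.86\,g^\circ(x)+0.46\,\delta_x/B\ge0,$$
and the rule returns $x$. Since $\mathbb P(Z\ge1)>0.15$, this proves (9).

For the last claim, the positive part of $g(\pi)$ outside $G$ comes only from points with $\Delta_x>B\delta_x$. Each such point has $\mathbb Eg(x)_+\le\delta_x\mathbb E(Z-B)_+\le e^{-B^2/2}$. □

### A.4 Proof of Theorem 1

Fix an $r$-feature rule $\pi$ with expected regret $\varrho$. Set
$$B=2\sqrt\ell,\qquad J=\lceil16\ell\rceil,\qquad n=\lfloor c_1T/\ell^3\rfloor.$$
For a small universal $c_1$, Eq. (6) gives $2JT_0\le T$. Take the constant in $T\ge Cr\ell^6$ large enough that $n\ge2$ and
$$\epsilon:=7\ell\sqrt{(r+1)/n}\le C'\ell^{5/2}\sqrt{r/T}\le\frac1{16B}\le\frac1{32}.\tag{15}$$
Note also that $Ne^{-B^2/2}=Ne^{-2\ell}\le\eta/4$.

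Let $\mathcal H_j$ be the history after $j$ rounds. Let $R_j$ be the conditional expected regret of the posterior-mean maximizer $x_0$, and let $\varrho_j$ be the conditional expected regret of $\pi(\theta)$. Then $\mathbb E\varrho_j=\varrho$.

Given $\mathcal H_j$, the parameter $\theta$ is an affine image of a standard Gaussian vector. In that parametrization, Assumption 1 holds and $\pi$ is still an $r$-feature rule. For $g=f-f(x_0)$ we have $\mathbb E[g(\pi)\mid\mathcal H_j]=R_j-\varrho_j$.

Construct $\pi'$ and $S$ from Lemma 3 for this posterior. Run Algorithm 1 on $\pi'$ with
$$\varsigma=\sqrt2\sigma,\qquad s_x=\delta_x+\sqrt2\sigma+\eta.$$
Here $\kappa\le3/\eta$, so $\log(N\kappa)\le\ell$. The next posterior-mean maximizer is at least as good in expectation as the round's output $\hat x$. Lemmas 2 and 3 give
$$R_j-\mathbb E[R_{j+1}\mid\mathcal H_j]\ \ge\ \mathbb E[g(\hat x)\mid\mathcal H_j]\ \ge\ \frac{R_j-\varrho_j-\eta/4}8+\frac S{16B}-\epsilon\left(S+\sqrt2\sigma+\eta\right).$$
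By (15), the terms containing $S$ have a nonnegative sum, and $8\epsilon\eta\le\eta/4$. Taking expectations,
$$\mathbb ER_{j+1}-\varrho\le\frac78(\mathbb ER_j-\varrho)+\frac18\left(\frac\eta2+12\epsilon\sigma\right).$$
Since $R_0\le\sqrt{2\log N}\le N$ and $(7/8)^J\le e^{-2\ell}$, we obtain $\mathbb ER_J\le\varrho+12\epsilon\sigma+\eta$. Taking the infimum over $\pi$ proves (10). □

### A.5 Proof of Theorem 2

We may assume $\sigma>0$. Exact evaluations can simulate noisy ones, so the case $\sigma=0$ follows by letting $\sigma\downarrow0$ in (11).

**Gaussian identities.** For $F\sim\mathcal N(\mu,K)$ with $K\succ0$, the function $W(\mu,K)=\mathbb E\max F$ is smooth. Its gradient in $\mu$ is the law of $x_F=\arg\max F$. Its Hessian $L=\nabla_\mu^2W$ therefore has nonpositive off-diagonal entries and zero row sums. Thus
$$L=\sum_{e=\{x,y\}}L_e(\mathbf e_x-\mathbf e_y)(\mathbf e_x-\mathbf e_y)^\top,$$
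where we keep only edges with $L_e>0$. The heat equation and Gaussian integration by parts give
$$\nabla_KW=L/2,\qquad\mathbb E\,Z(x_F)=\operatorname{tr}\big(L\operatorname{Cov}(Z,F)\big)\tag{16}$$
for every centered vector $Z$ that is jointly Gaussian with $F$.

**Choosing the projector.** Put $\alpha=\sqrt{r/T}\le1/2$ and $\bar\rho=\rho_r+\sigma\sqrt{2\log N}$. With an independent $\chi\sim\mathcal N(0,I_N)$, define
$$v=\Phi P^\perp\theta+\sigma\chi,\qquad F=f_P+\alpha v.$$
Choose $P$ to maximize $\mathbb E\max F$ over the compact set of projectors of rank at most $r$. Comparing with a minimizer in (2) and using Jensen's inequality gives
$$\mathbb E\max F\ge\mathbb E\max f-\rho_r.\tag{17}$$
Let $L$ be the Laplacian for this $F$, and put $H=\Phi^\top L\Phi$. The covariance of $F$ is $\Phi(\alpha^2I+(1-\alpha^2)P)\Phi^\top+\alpha^2\sigma^2I$.

Differentiate along $e^{s\Omega}Pe^{-s\Omega}$ for a skew-symmetric $\Omega$. By (16), optimality gives $\operatorname{tr}(\Omega(PH-HP))=0$. As $PH-HP$ is itself skew-symmetric, $PH=HP$. Both $HP$ and $HP^\perp$ are therefore positive semi-definite.

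Put $\tau=\operatorname{tr}(HP^\perp)+\sigma^2\operatorname{tr}L$. By (16), $\mathbb Ev(x_F)=\alpha\tau$. Since $F+(1-\alpha)v=f+\sigma\chi$,
$$\mathbb E\max F+(1-\alpha)\alpha\tau\le\mathbb E\max f+\sigma\sqrt{2\log N}.$$
Together with (17), this gives
$$\alpha\tau\le2\bar\rho.\tag{18}$$

**Reduction to a trace.** Take any fixed set of linear observations with Gaussian noise independent of $\chi$. Let $\hat f$ be the posterior mean of $f$, and let $\Sigma\preceq I$ be the posterior covariance of $\theta$. By (16),
$$\mathbb E\hat f(x_F)=\mathbb E\mu(x_F)+\operatorname{tr}\big((I-\Sigma)(HP+\alpha HP^\perp)\big)\ge\mathbb Ef_P(x_F)-\operatorname{tr}(HP\Sigma).$$
Also $\mathbb Ef_P(x_F)=\mathbb E\max F-\alpha^2\tau$. Since $\max\hat f\ge\hat f(x_F)$, the regret of maximizing $\hat f$ satisfies
$$\mathbb E\max f-\mathbb E\max\hat f\le\rho_r+\alpha^2\tau+\mathcal R,\qquad\mathcal R:=\operatorname{tr}(HP\Sigma).\tag{19}$$

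**Choosing the edges.** For $e=\{x,y\}$, put $X_e=\sqrt{L_e}(\phi(x)-\phi(y))$ and $\nu_e=2\sigma^2L_e$. Evaluating both endpoints and taking a scaled difference observes $\langle X_e,\theta\rangle$ with noise variance $\nu_e$. We have $\sum_eX_eX_e^\top=H$ and $\sum_e\nu_e=\sigma^2\operatorname{tr}L$.

We use the following theorem of Guruswami & Sinop (2012). For any finite family of vectors and $k\ge r$, some $k$ or fewer of them span a subspace whose total squared distance to the family is at most $(k+1)/(k+1-r)$ times that of the best $r$-dimensional subspace.

Apply it with $k=2r$ to the vectors $(X_e,\sqrt{\nu_e}\,\mathbf e_e)$. Their total squared distance to $\operatorname{range}(P)\oplus\{0\}$ is $\tau$, so their total squared distance to the selected span is at most $2\tau$. Observe the selected edges. For an unselected edge, the squared distance equals $X_e^\top\Sigma X_e+\nu_e$. For a selected edge, $X_e^\top\Sigma X_e\le\nu_e$. Hence $\mathcal R\le\operatorname{tr}(H\Sigma)\le3\tau$.

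One further observation of an edge $e$ decreases $\mathcal R$ by
$$\frac{X_e^\top\Sigma HP\Sigma X_e}{X_e^\top\Sigma X_e+\nu_e}.$$
The denominators sum to at most $\mathcal R+\tau\le4\tau$. Since $H\succeq HP\succeq0$ and $HP$ has rank at most $r$, the numerators sum to
$$\operatorname{tr}(H\Sigma HP\Sigma)\ge\operatorname{tr}\big((HP\Sigma)^2\big)\ge\mathcal R^2/r.$$
Some edge therefore decreases $\mathcal R$ by at least $\mathcal R^2/(4r\tau)$, which increases $1/\mathcal R$ by at least $1/(4r\tau)$. This choice does not depend on observed values.

After $\lfloor T/2\rfloor-2r$ such steps, we have used at most $T$ evaluations, and
$$\frac1{\mathcal R}\ge\frac{\lfloor T/2\rfloor-2r/3}{4r\tau}\ge\frac T{16r\tau}.$$
Thus $\mathcal R\le16\alpha^2\tau$. Equations (18) and (19) bound the regret by $\rho_r+17\alpha^2\tau\le\rho_r+34\alpha\bar\rho$. □

### A.6 Proofs of Theorem 3 and Corollary 3

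The function $\Psi(\theta)=\max_x(\mu(x)+\langle\phi(x),\theta\rangle)$ is convex, with gradient $\phi(x^*)$ almost everywhere. Integration by parts identifies $A$ with the Hessian at zero of the smooth convex function $z\mapsto\mathbb E\Psi(\theta+z)$. So $A$ is symmetric and positive semi-definite.

With $\Delta_x=\max f_P-f_P(x)\ge0$,
$$\operatorname{tr}(AP^\perp)=\mathbb E[f(x^*)-f_P(x^*)]=\rho(P)+\mathbb E\Delta_{x^*}.$$
This proves the first inequality in (12).

For the second, condition on $P\theta$, so that $f$ has mean $f_P$. Apply Lemma 3 with $B=2\sqrt{\log(N/\eta)}$ to the rule that reads all coordinates and returns $x^*$. Write $R=\mathbb E[\max f\mid P\theta]-\max f_P$. No rule gains more than $R$ over $x_0$, so (9) gives $S\le16BR$.

Since $g(x^*)\ge0$, we have, conditionally on $P\theta$,
$$\mathbb E\Delta_{x^*}\le BS+\sum_{x:\Delta_x>B\delta_x}\Delta_x\,\mathbb P(g(x)\ge0)\le16B^2R+Ne^{-B^2/2}.$$
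The last step uses $\delta_x\le2$ and $z\,\mathbb P(Z\ge z)\le\frac12e^{-z^2/2}$. Averaging over $P\theta$ proves (12).

The leading $r$ eigenvectors of $A$ minimize $\operatorname{tr}(AP^\perp)$ over all projectors of rank at most $r$. For block-diagonal projectors, $\operatorname{tr}(AP)=\sum_m\operatorname{tr}(A_{mm}P_m)$, so the pooled leading eigenvectors are the minimizer. Applying (12) to the minimizer and to a competitor proves the remaining claims. □

### A.7 Proofs for Section 6

**Proposition 1.** On $\{\pm1\}^r$, let $f(x)=a\langle x,\theta\rangle+\xi_x$, where all $\theta_i$ and $\xi_x$ are independent standard Gaussians. Put $c_Z=\mathbb E|\theta_1|$ and $a=c_Z/(2\sqrt T)$. Dividing $f$ by two enforces Assumption 1 without affecting the claim.

Let $P$ retain $\theta$. Then $\mathbb E\max f_P=ac_Zr$ and $\rho_r\le\rho(P)\le\sqrt{2r\log2}$.

Consider $T$ exact evaluations, at distinct points without loss of generality. They observe $a\langle x_t,\theta\rangle$ with independent unit noise. The posterior covariance of $\theta$ is
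$$\Big(I+a^2\sum_tx_tx_t^\top\Big)^{-1}\succeq I-a^2\sum_tx_tx_t^\top.$$
The posterior mean therefore satisfies $\mathbb E\|\hat\theta\|^2\le a^2rT$, and so $\mathbb E\,a\langle\hat x,\theta\rangle\le a^2r\sqrt T$.

At most $T+1$ points are evaluated or recommended. In order of first use, their $\xi$-values are independent standard Gaussians, so $\mathbb E\xi_{\hat x}\le\sqrt{2\log(T+1)}$. For $T\le cr^2/\log r$, we conclude that
$$e_T(0)-\rho(P)\ge\frac{c_Z^2r}{4\sqrt T}-\sqrt{2\log(T+1)}\ge\frac{c_Z^2r}{8\sqrt T}>c\sqrt{\frac rT}\,\rho(P).\qquad\square$$

**Proposition 2.** Choose $B$ with $\mathbb P(Z\ge B)=1/r$, and put $\mathcal L=\mathbb E(Z-B)_+$. Standard Gaussian tail estimates give $B\asymp\sqrt{\log r}$ and $\mathcal L\asymp1/(rB)$. Integration by parts gives $\mathbb E[Z(Z-B)_+]=1/r\le CB\mathcal L$.

Let $f(0)=aB$ and $f(x)=a\theta_x$ for $1\le x\le r$, where $a=c_0\sigma\sqrt{r/T}/B\le1$. Then $\rho_r=0$. Considering the event that exactly one $\theta_x$ exceeds $B$ gives
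$$\mathbb E\max f-aB\ge ar\mathcal L(1-1/r)^{r-1}\ge ar\mathcal L/e.$$

Fix a strategy, and let $n_x$ count its evaluations of $x$. Given $\theta$, the Kullback–Leibler divergence from its transcript to the transcript with $\theta_x$ replaced by $z$ is $a^2(\theta_x-z)^2\,\mathbb E[n_x\mid\theta]/(2\sigma^2)$. Pinsker's and Jensen's inequalities give
$$\mathbb P(\hat x=x\mid\theta_x=z)\le\mathbb P(\hat x=x)+\frac a{2\sigma}\sqrt{\mathbb E[n_x(\theta_x-z)^2]}.$$
For $z\ge B$, we have $\mathbb E\max_x(\theta_x-z)^2\le Cz^2$. By Cauchy–Schwarz and $\sum_xn_x\le T$, the right sides sum to at most $1+Cc_0rz/B$. Therefore
$$\mathbb Ef(\hat x)-aB\le a\,\mathbb E\big[(Z-B)_+(1+Cc_0rZ/B)\big]\le a\mathcal L(1+C'c_0r).$$
For small $c_0$ and large $r$, the regret is at least $ar\mathcal L/(2e)\ge c\,\sigma\sqrt{r/T}/\log r$. □
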